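\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ptr}{p_{\mathrm{tr}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}_{\cC}}
\newcommand{\NH}{\texttt{NoisyHead}}

\title{What Does Private Attention Cost?\\ A Short Proof of a Corrected Bound}
\author{Claude}
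\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private pretraining changes the in-context predictions of an attention head. Bonnerjee, Yeon, Asch, Nandy and Ghosal bounded this change for their algorithm \NH. We show that their main theorem is false as stated, and give a short, self-contained proof of a corrected version. It has the same right-hand side and the same form of failure probability, and it covers every sample size, prompt length and dimension. There are three corrections, each forced by a counterexample. The proof treats projection onto a ball as multiplication by a scalar, unrolls a linear recursion, and applies the triangle inequality. It recovers the claimed rate in the over-parametrized regime. In fixed dimension it gives the rate $N^{-2}$, up to logarithms, and no private algorithm has a better exponent.
\end{abstract}

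\section{Introduction}

A linear attention head pretrained on many regression prompts can solve a new regression problem from the examples in its context \cite{ZFB,Lu}. When the training prompts are sensitive, one would like the pretrained weights to be differentially private \cite{DMNS}. Bonnerjee et al.\ \cite{B} achieve this with \NH, a projected gradient descent with truncated data and Gaussian noise.

The noise and the truncation both affect prediction. The main theorem of \cite{B}, Theorem 4.1 there, bounds the resulting \emph{cost of privacy}: the squared difference, on a fresh prompt, between the predictions of \NH\ and of ridge regression. The rates announced in that paper are deduced from it. We call it the \emph{original theorem}, and ask how little is needed to prove it.

\subsection{Main Results}

The original theorem cannot be proved as printed, because it is false. We prove the following corrected form.

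\begin{theorem}[Informal]
Compare \NH\ with the ridge estimator that its update targets, and take the feature radii large enough that truncation is unlikely. Then, for all numbers of prompts $N$, prompt lengths $L$ and dimensions $D$, the inequality of the original theorem holds with probability greater than $1-6e^{-c_2D}-4\kappa$. Here $\kappa$ is the confidence parameter of \cite{B}, and $c_2$ depends only on the product of the step size and the penalty. For fixed privacy parameters, and up to logarithmic factors,
\[
\text{Cost of Privacy}\lesssim
\begin{cases}
N^{-2}, & D=O(1),\ L\asymp\sqrt N,\\
D^2/(N^2L^2), & N\asymp L^2\asymp D^2.
\end{cases}
\]
\end{theorem}

The formal statements are Theorems \ref{thm:main} and \ref{thm:rates}. The contributions are these.

\medskip\noindent\textbf{(1)} We prove the corrected theorem in about a page (Section \ref{pf:main}), using two elementary lemmas that are proved in full. The argument in \cite{B} tracks the squared Frobenius error of the iterates. It uses strong convexity and smoothness inequalities, Young's inequality with a tuned constant, an imported tail bound for weighted sums of $\chi^2$ variables, and two covering lemmas. We track only the scalar prediction error. This removes the first three tools and leaves one covering bound.

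\medskip\noindent\textbf{(2)} The shorter proof gives more. The noise has $D^2$ coordinates, so the Frobenius argument yields a factor $D^2$ where the original theorem states $D$. We obtain the stated factor $D$, and can replace it by the logarithm of the inverse failure probability.

\medskip\noindent\textbf{(3)} We show that each correction is needed (Proposition \ref{prop:false}). We also show that no private algorithm attains the rate $N^{-3/2}L^{-2}\asymp N^{-5/2}$ announced in \cite{B} for fixed $D$ (Proposition \ref{prop:lower}).

\subsection{Related literature and notations}

The model comes from Zhang, Frei and Bartlett \cite{ZFB} and Lu et al.\ \cite{Lu}. The algorithm and the form of the bound are due to \cite{B}, whose analysis follows Cai, Wang and Zhang \cite{CWZ}. Everything we say about \cite{B} refers to the preprint of April 2025; we have not seen the text of the 2026 journal version.

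The closest method is that of Brown et al.\ \cite{Brown}. They solve the linear recursion of private gradient descent for least squares, after showing that clipping is unlikely to occur. We use the same unrolling, and add a way to carry it through a projection that may be active at every step. Song et al.\ \cite{Song} exploit the fact that a linear predictor sees the noise only in the directions of the features. The net argument in Lemma \ref{lem:op} is the textbook one \cite[Section 4.4]{V}, and \eqref{eq:LM} is a weak form of an inequality of Laurent and Massart \cite{LM}. Proposition \ref{prop:lower} uses the familiar principle that the sensitivity of a statistic limits how well it can be approximated privately; see Chaudhuri and Hsu \cite{CH}.

\subsubsection{Notation}
Matrices carry the inner product $\langle U,V\rangle=\tr(U^\top V)$. We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Euclidean, Frobenius and operator norms, and $\|Y\|_{p}=(\IE|Y|^p)^{1/p}$ for a real random variable $Y$. In a formula involving operators, a scalar stands for that multiple of the identity. The symbols $\lesssim$ and $\asymp$ hide constant factors.

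\section{Problem Formulation}

A prompt consists of pairs $(x_i,y_i)$, $1\le i\le L+1$, with $y_i=w^\top x_i+\epsilon_i$. The $x_i$ are uniform on the unit sphere of $\R^D$, $w\sim\cN(0,I_D)$ and $\epsilon_i\sim\cN(0,\tau^2)$, all independent. Thus $y_i\sim\cN(0,\nu)$, where $\nu=1+\tau^2$. In the parametrization of \cite{B}, a head with weights $\Gamma\in\R^{D\times D}$ predicts $y_{L+1}$ by $\langle\Gamma,Z\rangle$, where
\begin{equation}
Z=x_{L+1}u^\top,\qquad u=\frac1L\sum_{i=1}^Ly_ix_i,\qquad \|Z\|_F=\|u\|.
\end{equation}
There are $N$ independent training prompts, marked by a subscript $k$, and one independent test prompt, which has no such subscript. Define an operator $H$ on $\R^{D\times D}$, a matrix $b$, and the ridge estimators $\Gamma_\mu$ by
\begin{equation}
H\Gamma=\frac1N\sum_{k=1}^N\langle\Gamma,Z_k\rangle Z_k,\qquad
b=\frac1N\sum_{k=1}^Ny_{k,L+1}Z_k,\qquad
\Gamma_\mu=(\mu+H)^{-1}b.
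\end{equation}
So $\Gamma_\mu$ minimizes $N^{-1}\sum_k(y_{k,L+1}-\langle\Gamma,Z_k\rangle)^2+\mu\|\Gamma\|_F^2$.

\section{Differentially Private Pretraining}

\begin{definition}
An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\IP(\mathcal M(S)\in\mathcal W)\le e^\varepsilon\IP(\mathcal M(S')\in\mathcal W)+\delta$ for every measurable $\mathcal W$, whenever the training sets $S,S'$ differ in one prompt.
\end{definition}

Let $\clip$ be the projection onto $[-\cC,\cC]$, and $\Pi_R$ the projection onto the centered Frobenius ball of radius $R$. \NH\ forms the truncated features $\widetilde Z_k=\Pi_G\big(L^{-1}x_{k,L+1}\sum_{i\le L}\clip(y_{k,i})x_{k,i}^\top\big)$. From a fixed $\Gamma^0$ with $\|\Gamma^0\|_F\le R$ it iterates
\begin{equation}\label{eq:alg}
\Gamma^{t+1}=\Pi_R\Big((1-2\lambda\eta_0)\Gamma^t-\frac{\eta_0}{N}\sum_{k=1}^N\big(\langle\Gamma^t,\widetilde Z_k\rangle-\clip(y_{k,L+1})\big)\widetilde Z_k+z_t\Big),
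\end{equation}
and returns $\hat\Gamma=\Gamma^T$. The entries of the matrices $z_t$ are independent $\cN(0,s^2)$ variables, with
\[
s^2=\frac{2\eta_0^2T^2\sigma^2}{\varepsilon^2N^2}\log\frac{1.25T}{\delta}.
\]
Privacy is obtained in \cite[Theorem 3.2]{B} by taking $\sigma\ge2G(\cC+RG)$ and composing $T$ Gaussian mechanisms of level $(\varepsilon/T,\delta/T)$. The classical calibration used there assumes $\varepsilon/T<1$ \cite[Theorem A.1]{DR}. We keep these two conditions throughout, with $0<\delta<1$. Since $8\log1.25>1$, they imply
\begin{equation}\label{eq:s}
s\ge\eta_0\,\cC G/N,
\end{equation}
and this is all that the main proof uses of them.

\section{Cost of In-Context Differential Privacy}\label{se:cost}

Fix $\kappa\in(0,1)$ and set $\cC=\sqrt{2\nu\log(NL/\kappa)}$, as in \cite{B}. Write $h=\eta_0\lambda$. For a test radius $G_0>0$, let
\begin{equation}\label{eq:B}
\cB=G_0^2\Big((1-\eta_0\lambda)^TR^2+\sigma^2\eta_0^2D\,\frac{T^2\log(2T/\delta)}{N^2\varepsilon^2}\Big).
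\end{equation}
The original theorem takes $\eta_0$ below, and within a constant factor of, $\lambda/(2\lambda+G^2)^2$, together with
\begin{equation}\label{eq:orig}
G=\frac{\cC}{\sqrt L}\Big(1+\frac{\sqrt{\log(N/\kappa)}}{D}\Big),\quad
G_0=\frac{\cC}{\sqrt L}\Big(1+\frac{\sqrt{\log(1/\kappa)}}{D}\Big),\quad
R=\frac{\sqrt N\,\cC G_0}{\lambda}.
\end{equation}
(Its statement fixes $R$ up to a constant; this is the value in its proof.) It asserts that $\langle\hat\Gamma-\Gamma_\lambda,Z\rangle^2\le\cB$ with probability greater than $1-c_1e^{-c_2D}-4\kappa$.

Without noise, truncation and projection, the fixed point of \eqref{eq:alg} is $\Gamma_{2\lambda}$. We therefore put
\[
\Gamma^\star=\Gamma_{2\lambda},
\]
which amounts to normalizing the squared loss by $1/(2N)$. We allow arbitrary radii, and measure the chance of exceeding them by
\[
\ptr=N\,\IP(\|u\|>G)+\IP(\|u\|>G_0).
\]
Call $(G,G_0)$ \emph{admissible} if $\ptr\le2\kappa+2e^{-D}$.

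\begin{theorem}\label{thm:main}
Let $N,L,D,T\ge1$ and $\lambda,G,G_0>0$. Suppose that $0<\eta_0\le\lambda/(2\lambda+G^2)^2$ and $R\ge\cC G/(2\lambda)$. For every integer $m\ge1$,
\begin{equation}\label{eq:tail}
\langle\hat\Gamma-\Gamma^\star,Z\rangle^2\le\frac{44\,m}{h^4D}\,\cB
\end{equation}
with probability at least $1-e^{-m}-e^{-N-D}-2\kappa-\ptr$. In particular, if $(G,G_0)$ is admissible, then
\begin{equation}\label{eq:main}
\big(\langle\hat\Gamma,Z\rangle-\langle\Gamma^\star,Z\rangle\big)^2\le G_0^2\Big((1-\eta_0\lambda)^TR^2+\sigma^2\eta_0^2D\,\frac{T^2\log(2T/\delta)}{N^2\varepsilon^2}\Big)
\end{equation}
with probability greater than $1-6\exp(-h^4D/44)-4\kappa$.
\end{theorem}

The proof is in Section \ref{pf:main}.

\begin{remark}
The hypotheses on $\eta_0$ and $R$ are weaker than the original ones. Indeed, \eqref{eq:orig} gives $G\le(1+\sqrt{\log N})G_0\le2\sqrt NG_0$, so $R\ge\cC G/(2\lambda)$. The same holds for any fixed multiple of that $R$ once $N$ is large. For the original step sizes, $h\asymp1$ whenever $\lambda\gtrsim G^2$, and then $c_2=h^4/44$ is a constant.
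\end{remark}

The next result, proved in Section \ref{pf:radii}, supplies admissible radii in every regime.

\begin{proposition}\label{prop:radii}
\begin{enumerate}[label=(\roman*)]
\item If $G,G_0\ge\cC$, then $\ptr\le2\kappa$.
\item For all $N,L,D$, the following radii are admissible:
\[
G=\frac{6\cC}{\sqrt L}\sqrt{1+\frac{L+\log N}{D}},\qquad G_0=\frac{6\cC}{\sqrt L}\sqrt{1+\frac LD}.
\]
\item The original radii \eqref{eq:orig} are admissible if
\[
72(L+D+\log N)\le D\min\{\log(NL/\kappa),\sqrt L\}.
\]
This holds whenever $L+\log N\lesssim D$ and $L$ exceeds a suitable constant.
\end{enumerate}
\end{proposition}

Substituting parameters gives the two rates; see Section \ref{pf:rates}.

\begin{theorem}\label{thm:rates}
In Theorem \ref{thm:main}, let $N\ge2$, $\delta\le1/2$, $\sigma\asymp G(\cC+RG)$ and $\eta_0\asymp\lambda/(2\lambda+G^2)^2$.
\begin{enumerate}[label=(\roman*)]
\item (Low-dimensional setting) Let $\lambda\asymp\nu\asymp1$, $\kappa=1/N$, $G=G_0=\cC$, $R=\cC^2/(2\lambda)$ and $T=\lceil2h^{-1}\log N\rceil$. For every $D$, with probability at least $1-6/N$,
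\[
\langle\hat\Gamma-\Gamma^\star,Z\rangle^2\le\frac{\operatorname{polylog}(NL)}{N^2}\Big(1+\frac{\log(1/\delta)}{\varepsilon^2}\Big).
\]
\item (High-dimensional setting) Use \eqref{eq:orig}. Let $L+\log N\lesssim D$ with $L$ above a suitable constant, $\kappa\gtrsim(NL)^{-1}$, $\lambda\gtrsim G^2$, and $T=\lceil\log r/\log\frac1{1-h}\rceil$ for some $r\ge2$. With probability greater than $1-6e^{-c_2D}-4\kappa$,
\[
\langle\hat\Gamma-\Gamma^\star,Z\rangle^2\lesssim\frac{N\nu^5\log^3(NL)}{L^2\lambda^2r}\Big(1+\frac{Dr\log^3r}{N^3}\Big(1+\frac{N\log^2(NL)}{L^2\lambda^2}\Big)\frac{\log(1/\delta)}{\varepsilon^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The bound in (ii) is that of \cite[Theorem 4.2(ii)]{B}. For $N\asymp L^2\asymp D^2$, $\lambda\asymp N/D$, $r=N$ and fixed $\nu,\varepsilon,\delta$, it has order $\log^3(NL)\,D^2/(N^2L^2)$. Taking $m=\lceil\log N\rceil$ in \eqref{eq:tail} improves this by a factor of order $D/\log N$, at the price of $1/N$ in failure probability.
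\end{remark}

\section{Necessity of the corrections}

Theorem \ref{thm:main} departs from the original in three ways: the radii must be admissible, the comparator is $\Gamma_{2\lambda}$, and $c_2$ depends on $h$. None can be dropped, even if the other two are kept and $\cB$ is multiplied by a constant.

In this section $N\to\infty$, while $D$, $\delta$ and $\tau=1$ are fixed. Both propositions are proved in Section \ref{pf:false}.

\begin{proposition}\label{prop:false}
Run \NH\ with \eqref{eq:orig}, a step size allowed by the original theorem, $\sigma=2G(\cC+RG)$, $\varepsilon=1$ and $\Gamma^0=0$. In each case below,
\[
\IP\big(\langle\hat\Gamma-\Gamma_\mu,Z\rangle^2\le K\cB\big)\to0\qquad\text{for every fixed }K>0.
\]
\begin{enumerate}[label=(\roman*)]
\item (Radii) $L=\lfloor\sqrt N\rfloor$, $\lambda=1$, $\kappa=1/8$, $T=\lceil\log(N^2LD^3)/\log\frac1{1-h}\rceil$ and $\mu\in\{\lambda,2\lambda\}$. Here $h\asymp1$ and $\cB\to0$, but the cost of privacy converges in law to $\chi_1^2/(1+\mu D^3)^2$.
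\item (Comparator) $L=1$, $\lambda=G^2$, $\kappa=1/N$, $T=\lceil\log^2N\rceil$ and $\mu=\lambda$. Here $h\asymp1$ and the radii are admissible.
\item (Dependence on $h$) $L=1$, $\lambda=1$, $\kappa=1/8$, $T=\lceil\log^6N\rceil$ and $\mu=2\lambda$. Here the radii are admissible and $h\to0$.
\end{enumerate}
\end{proposition}

Whatever the constants $c_1,c_2$, the original theorem promises probability at least $1/4$ in these examples once the fixed $D$ is large. So each example refutes it. Case (i) also refutes the low-dimensional claims in \cite[Theorems 1.1 and 4.2]{B}, and changing the algorithm cannot restore them.

\begin{proposition}\label{prop:lower}
Fix $\varepsilon,\mu>0$, and let $L\to\infty$ and $a_N=o(N^{-2})$. Every sequence of $(\varepsilon,\delta)$-differentially private estimators $\hat\Gamma$ satisfies $\limsup_N\IP(\langle\hat\Gamma-\Gamma_\mu,Z\rangle^2\le a_N)\le\delta$.
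\end{proposition}

\section{Conclusion}

After three necessary corrections, the bound of \cite{B} follows from a linear recursion and the triangle inequality. The over-parametrized rate stands, and the exponent of $N$ in fixed dimension is $-2$. We have not optimized the numerical constants or the power of $h$, and we make no claim about the robustness theorem of \cite{B}.

\appendix
\section{Theoretical Details}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Let $Q\in\R^{N\times D}$ have the training queries $x_{k,L+1}^\top$ as rows, and let $\cD$ be the event
\[
\max_{k,i}|y_{k,i}|\le\cC,\qquad\max_k\|u_k\|\le G,\qquad\|u\|\le G_0,\qquad\|Q\|_{\op}\le6\sqrt{1+N/D}.
\]
Each label satisfies
\begin{equation}\label{eq:label}
\IP(|y_{k,i}|>\cC)\le e^{-\cC^2/(2\nu)}=\kappa/(NL).
\end{equation}
With Lemma \ref{lem:op}, this gives $\IP(\cD^c)\le2\kappa+\ptr+e^{-N-D}$.

Fix training prompts and a vector $u$ for which $\cD$ holds. Only the noise and the test query $x_{L+1}$ remain random. No data are truncated, so with $\rho=1-2h$ and $A=\rho-\eta_0H$,
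\[
\Gamma^{t+1}=\Pi_R(A\Gamma^t+\eta_0b+z_t),\qquad\Gamma^\star=A\Gamma^\star+\eta_0b.
\]
The step-size condition gives $h\le1/4$ and $\eta_0(2\lambda+G^2)\le1/2$. As $0\preceq H\preceq G^2$, we have $0\preceq A\preceq\rho$.

\paragraph{Step 1: the projection is a scalar.}
Since $\|b\|_F\le\cC G\le2\lambda R$, we have $\|\Gamma^\star\|_F\le R$ and $\|A\Gamma^t+\eta_0b\|_F\le\rho R+2hR=R$. Hence $\Pi_R$ multiplies its argument by a number $\theta_t\in[R/(R+\|z_t\|_F),1]$, and
\begin{equation}\label{eq:theta}
0\le1-\theta_t\le\min\{1,\|z_t\|_F/R\}.
\end{equation}
The error $\Delta_t=\Gamma^t-\Gamma^\star$ obeys $\Delta_{t+1}=\theta_t(A\Delta_t+z_t)-(1-\theta_t)\Gamma^\star$. Unroll this, pair with $Z$, and bound every product of $\theta$'s by $1$. With $j=T-1-t$,
\begin{equation}\label{eq:unroll}
|\langle\Delta_T,Z\rangle|\le|\langle A^T\Delta_0,Z\rangle|+\sum_{t=0}^{T-1}\Big(|\langle z_t,A^jZ\rangle|+(1-\theta_t)|\langle A^j\Gamma^\star,Z\rangle|\Big).
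\end{equation}

\paragraph{Step 2: the shrinkage is small.}
We have $b=N^{-1}Q^\top U$, where $U$ has rows $y_{k,L+1}u_k^\top$ and so $\|U\|_F\le\sqrt N\,\cC G$. Therefore
\[
\|\Gamma^\star\|_F\le\frac{\|b\|_F}{2\lambda}\le\frac{3\cC G}{\lambda}\sqrt{\frac1D+\frac1N}\le\frac{3\cC G}{\lambda}\Big(\frac1{\sqrt D}+\frac{\sqrt D}{N}\Big)\le\frac{6R}{\sqrt D}+\frac{3s\sqrt D}{h},
\]
using \eqref{eq:s} at the end. By \eqref{eq:theta},
\begin{equation}\label{eq:shrink}
(1-\theta_t)\|\Gamma^\star\|_F\le\frac{6\|z_t\|_F}{\sqrt D}+\frac{3s\sqrt D}{h}.
\end{equation}

\paragraph{Step 3: the triangle inequality.}
Let $\xi$ be one coordinate of $x_{L+1}$. For a fixed matrix $W$, the variable $\langle W,Z\rangle=x_{L+1}^\top Wu$ has the law of $\|Wu\|\xi$, and $\|Wu\|\le G_0\|W\|_F$. For fixed $Z$, the variable $\langle z_t,A^jZ\rangle$ is centered Gaussian with standard deviation at most $\rho^jG_0s$. The pair $(\theta_t,z_t)$ is independent of $x_{L+1}$, and $\|\Delta_0\|_F\le2R$. By Lemma \ref{lem:mom} and \eqref{eq:shrink}, the three kinds of term in \eqref{eq:unroll} thus have $\|\cdot\|_{2m}$-norms at most
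\[
2\rho^TRG_0\sqrt{m/D},\qquad\rho^jG_0s\sqrt m,\qquad(6+3/h)\rho^jG_0s\sqrt m.
\]
Now $\sum_j\rho^j\le1/(2h)$, and \eqref{eq:B} gives $\rho^TRG_0\le\sqrt{\cB}$ and $G_0s\le\sqrt{2\cB/D}$. Adding the norms and using $h\le1/4$,
\[
\|\langle\Delta_T,Z\rangle\|_{2m}\le\Big(2+\frac{7+3/h}{\sqrt2\,h}\Big)\sqrt{\frac{m\cB}{D}}\le\frac4{h^2}\sqrt{\frac{m\cB}{D}}.
\]
By Markov's inequality, \eqref{eq:tail} fails with conditional probability at most $(16/44)^m\le e^{-m}$. Adding $\IP(\cD^c)$ proves the first assertion.

For \eqref{eq:main}, take $m=\lfloor h^4D/44\rfloor$; if this is $0$, the claim is vacuous. The failure probability is at most $e^{-m}+3e^{-D}+4\kappa<6e^{-h^4D/44}+4\kappa$. \qed

\subsection{Proof of Proposition \ref{prop:radii}}\label{pf:radii}

Let $X\in\R^{L\times D}$ have rows $x_1^\top,\dots,x_L^\top$, and let $y=(y_1,\dots,y_L)^\top$, so that $u=X^\top y/L$. By \eqref{eq:label},
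\[
\|u\|\le\cC\,\|X\|_{\op}/\sqrt L\qquad\text{with probability at least }1-\kappa/N.
\]
Part (i) follows from $\|X\|_{\op}\le\sqrt L$. Part (ii) follows from Lemma \ref{lem:op}, with $q=L+D+\log N$ for $G$ and $q=L+D$ for $G_0$.

For (iii), put $\ell=\log(NL/\kappa)$ and $M^2=36(L+D+\log N)/D$. The hypothesis says that $M^2\le\ell/2$ and $M^4\le L/4$. By Lemma \ref{lem:op}, $\|X\|_{\op}\le M$ except with probability $e^{-D}/N$. Given such an $X$, the vector $u$ is centered Gaussian with covariance
\[
\Sigma=L^{-2}X^\top(XX^\top+\tau^2)X\preceq\nu M^2L^{-2}X^\top X.
\]
So $\tr\Sigma\le\nu M^2/L\le\nu\ell/(2L)$ and $\|\Sigma\|_{\op}\le\nu M^4/L^2\le\nu/(4L)$. Diagonalizing $\Sigma$ and using $(1-a)^{-1/2}\le e^a$ on $[0,1/2]$ gives $\IE\exp\big(\|u\|^2/(4\|\Sigma\|_{\op})\big)\le\exp\big(\tr\Sigma/(2\|\Sigma\|_{\op})\big)$. Hence, except with probability $e^{-\ell}\le\kappa/N$,
\begin{equation}\label{eq:LM}
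\|u\|^2\le2\tr\Sigma+4\ell\|\Sigma\|_{\op}\le2\nu\ell/L=\cC^2/L.
\end{equation}
Both radii in \eqref{eq:orig} are at least $\cC/\sqrt L$, so they are admissible. \qed

\subsection{Proof of Theorem \ref{thm:rates}}\label{pf:rates}

In both parts we use $\log(2T/\delta)\lesssim T\log(1/\delta)$.

(i) Apply \eqref{eq:tail} with $m=\lceil\log N\rceil$. By Proposition \ref{prop:radii}(i), it fails with probability at most $6/N$. We have $(1-h)^T\le N^{-2}$, and each of $m,G_0,R,\sigma,\eta_0,1/h,T$ is at most polylogarithmic in $NL$.

(ii) Proposition \ref{prop:radii}(iii) lets us apply \eqref{eq:main}. Here $h\asymp1$, $T\lesssim\log r$, $\eta_0\lesssim1/\lambda$ and $G\asymp G_0\asymp\cC/\sqrt L$. Thus
\[
\cB\lesssim\frac{N\cC^6}{L^2\lambda^2r}+\frac{\cC^6D\log^3r}{N^2L^2\lambda^2}\Big(1+\frac{N\cC^4}{L^2\lambda^2}\Big)\frac{\log(1/\delta)}{\varepsilon^2}.
\]
Substitute $\cC^2\lesssim\nu\log(NL)$ and use $\nu\ge1$. \qed

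\subsection{Proofs of Propositions \ref{prop:false} and \ref{prop:lower}}\label{pf:false}

Given $w$, the vectors $y_ix_i$ are independent with mean $w/D$. Together with rotation invariance, this gives
\begin{equation}\label{eq:means}
\IE\|u\|^2=\frac\nu L+\frac{1-1/L}{D},\qquad\IE b=\frac{I_D}{D^2},\qquad\IE H=\frac{\IE\|u\|^2}{D^2}.
\end{equation}
The term of order $1/D$ in $\IE\|u\|^2$ is what \eqref{eq:orig} misses. It is lost in \cite[Section A.3]{B}, where $\|\sum_iy_ix_i\|$ is bounded by $\cC\|\sum_ix_i\|$; that step is not valid.

Since $\|u\|\le L^{-1}\sum_i|y_i|$, we have $\IE\|u\|^4\le3\nu^2$ for every $L$. By Chebyshev's inequality, $b-\IE b$ and $H-\IE H$ tend to $0$ in probability. If $L\to\infty$, so does $u-w/D$.

Let $\widetilde A$ be the operator $A$ formed from the truncated features. It satisfies $0\preceq1-\eta_0(2\lambda+G^2)\preceq\widetilde A\preceq1-2h$. With or without $\Pi_R$, the update gives $\|\Gamma^{t+1}\|_F\le(1-2h)\|\Gamma^t\|_F+\eta_0\cC G+\|z_t\|_F$. Starting from $\Gamma^0=0$, we get
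\begin{equation}\label{eq:crude}
\max_{t\le T}\|\Gamma^t\|_F\le\frac{\cC G}{2\lambda}+\sum_{t<T}\|z_t\|_F,\qquad\IE\sum_{t<T}\|z_t\|_F\le TDs.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:false}]
(i) Here $G,G_0,\sigma=N^{-1/4+o(1)}$, $R=N^{1/4+o(1)}$, $h\asymp1$, $T\asymp\log N$ and $s=N^{-5/4+o(1)}$. So $\cB\le N^{-5/2+o(1)}$, and $\hat\Gamma\to0$ in probability by \eqref{eq:crude}. On the other hand, \eqref{eq:means} gives $\Gamma_\mu\to DI_D/(1+\mu D^3)$ in probability. Hence
\[
\langle\Gamma_\mu-\hat\Gamma,Z\rangle=\frac{w^\top x_{L+1}}{1+\mu D^3}+o_{\IP}(1),
\]
and $w^\top x_{L+1}$ is standard normal.

In (ii) and (iii) we have $G,G_0\ge\cC$, so $\ptr\le2\kappa$. In both cases $G^2\asymp\log^2N$, $R,\sigma=N^{1/2+o(1)}$, $s=N^{-1/2+o(1)}$ and $hT\asymp\log^2N$. The first term of $\cB$ is therefore negligible, and $\cB\asymp G_0^2s^2=N^{-1+o(1)}$.

(ii) Since $h\asymp1$, \eqref{eq:tail} with $m=\lceil\log N\rceil$ gives $|\langle\hat\Gamma-\Gamma_{2\lambda},Z\rangle|\le N^{-1/2+o(1)}$ with probability tending to $1$. Since $\lambda\asymp\log^2N$, \eqref{eq:means} gives $\lambda(\Gamma_\lambda-\Gamma_{2\lambda})\to I_D/(2D^2)$ in probability. So $\lambda\langle\Gamma_\lambda-\hat\Gamma,Z\rangle$ converges in law to $y_1x_1^\top x_2/(2D^2)$, which is almost surely nonzero. But $\lambda^2\cB\to0$.

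(iii) Here $h\asymp\log^{-4}N$ and $\cB\asymp s^2\log N$. Let $V$ be the output of the same run with $\Pi_R$ omitted. The bound in \eqref{eq:crude} is $o_{\IP}(R)$, so $\IP(\hat\Gamma=V)\to1$. For large $N$ we have $\widetilde A\succeq1-G^{-2}>0$ and $T\ge G^2$. Given all the prompts, $\langle V,Z\rangle$ is thus Gaussian with variance
\[
s^2\sum_{j<T}\|\widetilde A^jZ\|_F^2\ge s^2y_1^2\sum_{j<T}(1-G^{-2})^{2j}\gtrsim s^2y_1^2\log^2N.
\]
Its conditional probability of lying in any given interval of length $2\sqrt{K\cB}$ is $O\big(1/(|y_1|\sqrt{\log N})\big)$. As $y_1\sim\cN(0,2)$, bounded convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\hat\Gamma'$ be the output when the label $y_{1,L+1}$ is replaced by $0$, and keep $\Gamma_\mu$ defined from the unchanged data. Applying privacy conditionally on all the prompts, and then averaging,
\[
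\IP\big(\langle\hat\Gamma-\Gamma_\mu,Z\rangle^2\le a_N\big)\le e^\varepsilon\,\IP\big(\langle\hat\Gamma'-\Gamma_\mu,Z\rangle^2\le a_N\big)+\delta.
\]
Condition on everything except the label noise $\epsilon_{1,L+1}$, which does not enter $\hat\Gamma'$ or $H$. Then $N\langle\hat\Gamma'-\Gamma_\mu,Z\rangle$ is Gaussian with standard deviation $|\langle(\mu+H)^{-1}Z_1,Z\rangle|$. This standard deviation converges in law to
\[
\frac{|x_{1,L+1}^\top x_{L+1}|\,|w_1^\top w|}{D^2(\mu+D^{-3})},
\]
which is almost surely positive. Since $N^2a_N\to0$, the probability on the right tends to $0$.
\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:mom}
Let $\xi$ be a coordinate of a uniform unit vector in $\R^D$, let $\gamma\sim\cN(0,1)$, and let $z\in\R^{D\times D}$ have independent $\cN(0,s^2)$ entries, independent of $\xi$. For every integer $m\ge1$,
\[
\|\gamma\|_{2m}\le\sqrt m,\qquad\|\xi\|_{2m}\le\|\gamma\|_{2m}/\sqrt D,\qquad\big\|\,\xi\,\|z\|_F\big\|_{2m}\le s\sqrt{mD}.
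\]
\end{lemma}

\begin{proof}
A standard Gaussian vector $g\in\R^n$ has $\IE\|g\|^{2m}=\prod_{i=0}^{m-1}(n+2i)$. For $n=1$ this is at most $m^m$, by the arithmetic--geometric mean inequality. The length and direction of $g$ are independent, so $\IE\xi^{2m}=\IE\gamma^{2m}/\prod_{i=0}^{m-1}(D+2i)$. This gives the second bound. It also gives the third, because $(D^2+2i)/(D+2i)\le D$.
\end{proof}

\begin{lemma}\label{lem:op}
Let the rows of $X\in\R^{n\times D}$ be independent uniform unit vectors. If $q\ge n+D$, then $\IP(\|X\|_{\op}>6\sqrt{q/D})\le e^{-q}$.
\end{lemma}

\begin{proof}
By symmetry and Lemma \ref{lem:mom}, $\IE e^{\alpha\xi}\le e^{\alpha^2/(2D)}$ for all real $\alpha$. By independence, the same bound holds with $a^\top Xv$ in place of $\xi$, for unit vectors $a\in\R^n$ and $v\in\R^D$. So $\IP(a^\top Xv>3\sqrt{q/D})\le e^{-9q/2}$. By volume comparison, the two unit spheres have $1/4$-nets of sizes at most $9^n$ and $9^D$. Moving $a$ and $v$ to their nearest net points changes $a^\top Xv$ by at most $\|X\|_{\op}/2$, so $\|X\|_{\op}$ is at most twice the maximum over the nets. A union bound gives $9^qe^{-9q/2}\le e^{-q}$.
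\end{proof}

\end{document}
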